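# On the hidden affine structure of pseudomonotone maps along null segments and its application to variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-valued pseudomonotone$_*$ map has constant direction on the solution set of a Stampacchia variational inequality. We ask what remains of this when the map is only pseudomonotone. For a hemicontinuous pseudomonotone map on an open convex subset of a Banach space, we show that its values on the solution set either lie on one line through the origin, or are positive multiples of the values of an affine map. No differentiability is assumed. The source of this rigidity is an inequality for certain cycles of length four, valid for every multivalued pseudomonotone map with convex domain. It also gives a two-point version of the result for upper hemicontinuous multivalued maps with w$^*$-compact convex values on open convex sets. As an application, a continuous pseudomonotone map without zeros on an open convex subset of $\mathbb R^n$ is pseudomonotone$_*$ if and only if the centre of gravity method succeeds on every compact convex subset.

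*Keywords:* Pseudomonotone maps; Pseudomonotone$_*$ maps; Solution sets; Cutting plane methods.

*AMS Subject Classification:* 47H05; 47H04; 49J40; 90C33.

## 1 Introduction

Let $X$ be a real Banach space. We say that $(x,x^*),(y,y^*)\in X\times X^*$ form a *null pair* if
$$\langle x^*,y-x\rangle=\langle y^*,y-x\rangle=0 .$$
A single-valued pseudomonotone map is pseudomonotone$_*$ if, for each null pair in its graph, $y^*$ is a positive multiple of $x^*$. This notion is due to Crouzeix, Marcotte and Zhu [1]. Hadjisavvas and Schaible [2] extended it to multivalued maps and showed that it is essentially equivalent to the cutting plane property.

Any two solutions of a pseudomonotone variational inequality give a null pair. Hence a single-valued pseudomonotone$_*$ map has constant direction on the solution set. The prototype of such statements is Mangasarian's theorem on convex programs [3]; see [4, 5] for pseudoconvex and quasiconvex programs.

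For monotone maps something is known even when the direction varies. The primal-dual solutions of a maximal monotone problem in Hilbert space form a convex set [6, 7], which is a product in the paramonotone case; see [8]. In particular, a continuous monotone map on the whole space is affine on the solution set. The proofs add up monotonicity inequalities, and this cannot be done with the sign conditions that define pseudomonotonicity. The closest result we know for pseudomonotone maps is that of Bianchi, Hadjisavvas and Schaible [9]: if both $T$ and $-T$ are pseudomonotone on all of $\mathbb R^n$, then $T$ is a positive function times an affine map with skew-symmetric linear part.

In this paper we ask how a pseudomonotone map can fail to be pseudomonotone$_*$. Example 4.2 of [2] is the map $(s,0,0)\mapsto(0,s,1-s)$ on a segment. It happens to be affine, although any other motion in the normal plane would also be pseudomonotone on the segment. We show that this is essentially the only possibility for a map that is pseudomonotone and hemicontinuous on an open convex set: if its direction turns around the segment at all, it turns exactly as the direction of an affine map does.

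Section 2 treats multivalued maps. Under a standard regularity assumption, every null pair can be rescaled so that the open segment joining its two points lies in the graph of the largest equivalent map. Section 3 passes, for single-valued maps, from segments to convex sets of any dimension. Section 4 describes solution sets. Finally, it was suggested in [2] that pseudomonotone$_*$ maps form exactly the right class for cutting plane algorithms. Section 5 proves this for the centre of gravity method and continuous maps without zeros.

We now fix the notation. For $T:X\to2^{X^*}$, the domain, the graph and the set of zeros are $D(T)$, $\operatorname{Gr}T$ and $Z_T$. The map $T$ is *pseudomonotone* if for all $(x,x^*),(y,y^*)\in\operatorname{Gr}T$,
$$\langle x^*,y-x\rangle\ge0\ \Rightarrow\ \langle y^*,y-x\rangle\ge0 .$$
The same implication then holds with both inequalities strict. Put $\mathbb R_{++}=(0,+\infty)$. Following [10, 2], let
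$$L_{T,x}=\{w\in D(T):\langle w^*,w-x\rangle=0\text{ for some }w^*\in T(w)\},$$
$$\widehat T(x)=\begin{cases}\{x^*:\langle x^*,w-x\rangle\le0\ \text{ for all }w\in L_{T,x}\},&x\in Z_T,\\ \mathbb R_{++}T(x),&x\notin Z_T.\end{cases}$$
For pseudomonotone $T$, this is the largest pseudomonotone map equivalent to $T$ [10]. A pseudomonotone map is *pseudomonotone$_*$* if $x^*\in\widehat T(y)$ and $y^*\in\widehat T(x)$ for each null pair in its graph [2].

Given a convex set $K\subseteq D(T)$, a *solution pair* is an element $(x,x^*)\in\operatorname{Gr}T$ with $x\in K$ and $\langle x^*,k-x\rangle\ge0$ for all $k\in K$. The set of all such $x$ is $S(T,K)$.

We call $T$ *regular* if $D(T)$ is open and convex, the values of $T$ are convex and w$^*$-compact, and $T$ is upper semicontinuous on each segment of $D(T)$ for the w$^*$-topology. A single-valued map on an open convex set is regular exactly when it is hemicontinuous.

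## 2 Null pairs of multivalued pseudomonotone maps

Let $(x,x^*),(y,y^*),(v,v^*),(w,w^*)\in\operatorname{Gr}T$. To the four edges of the cycle $x,v,y,w$ we attach the numbers
$$\begin{aligned}
a_1&=\langle x^*,v-x\rangle,& a_2&=\langle v^*,y-v\rangle,& a_3&=\langle y^*,w-y\rangle,& a_4&=\langle w^*,x-w\rangle,\\
b_1&=\langle v^*,v-x\rangle,& b_2&=\langle y^*,y-v\rangle,& b_3&=\langle w^*,w-y\rangle,& b_4&=\langle x^*,x-w\rangle .
\end{aligned}$$
Suppose that all $a_i$ are positive. If $T$ is monotone, then $a_i\le b_i$, so $\prod a_i\le\prod b_i$. The last inequality survives multiplication of the four functionals by positive numbers. It is thus necessary for the data to be rescalable to monotone data, a property studied in demand theory by John [11]. The definition of pseudomonotonicity gives only $b_i>0$. Nevertheless, the product inequality holds when a diagonal of the cycle is a null pair.

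**Lemma 2.1** *Let $T$ be pseudomonotone with convex domain. If $(x,x^*),(y,y^*)$ form a null pair and $a_1,\dots,a_4>0$, then*
$$a_1a_2a_3a_4\le b_1b_2b_3b_4 .$$

*Proof* For $z\in X$ put $\bar z=(z,1)\in X\times\mathbb R$. Given $(p,p^*)\in\operatorname{Gr}T$, let $h_p$ be the linear functional on $X\times\mathbb R$ with $h_p(\bar z)=\langle p^*,z-p\rangle$. For any two points of the graph, pseudomonotonicity gives
$$h_p(\bar q)>0\ \Rightarrow\ h_q(\bar p)<0. \tag{1}$$
Both $h_x$ and $h_y$ vanish at $\bar x$ and $\bar y$.

Suppose that the conclusion fails. Since all $b_i$ are positive, we can choose
$$\lambda>\frac{b_1}{a_2},\qquad \mu>\frac{b_3}{a_4}\qquad\text{with}\qquad \kappa:=\lambda\mu<\frac{a_1a_3}{b_2b_4},\qquad\kappa\ne1. \tag{2}$$
For $d,e>0$ define
$$(E,F)=\begin{cases}(\bar x+d\bar v,\ \bar y+e\bar w)&\text{if }\kappa<1,\\ (\bar x+e\bar w,\ \bar y+d\bar v)&\text{if }\kappa>1,\end{cases}$$
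and set $P=E+\lambda F$, $Q=\mu E+F$. Then
$$P-\lambda Q=(1-\kappa)E,\qquad Q-\mu P=(1-\kappa)F. \tag{3}$$
The vectors $P,Q$ are positive multiples of $\bar p,\bar q$ for some $p,q\in\operatorname{co}\{x,y,v,w\}\subseteq D(T)$. Pick $p^*\in T(p)$ and $q^*\in T(q)$.

As $d,e\to0$, we have $h_v(P)\to\lambda a_2-b_1>0$ and $h_w(Q)\to\mu a_4-b_3>0$. So for all small $d,e$, (1) gives
$$h_p(\bar v)<0,\qquad h_q(\bar w)<0. \tag{4}$$
The ratio $d/e$ is still at our disposal.

(a) Let $\kappa<1$. Then $h_x(P)=da_1-\lambda eb_4$ and $h_y(Q)=ea_3-\mu db_2$. By (2) we can choose $d/e$ so that both are positive. Then $h_p(\bar x)<0$ and $h_q(\bar y)<0$. Together with (4), this gives $h_p(E)<0$ and $h_q(F)<0$.

(b) Let $\kappa>1$. Then $h_y(P)=ea_3-\lambda db_2$ and $h_x(Q)=da_1-\mu eb_4$. Again (2) allows us to make both positive. Now (1) and (4) give $h_p(F)<0$ and $h_q(E)<0$.

Since $h_p(P)=h_q(Q)=0$, in both cases (3) yields $h_p(Q)>0$ and $h_q(P)>0$. This contradicts (1). □

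Given a null pair and weights $\alpha,\beta\ge0$, we write
$$z_t=(1-t)x+ty,\qquad z_t^*=(1-t)\alpha x^*+t\beta y^* .$$
The next result needs no continuity and no interior points.

**Theorem 2.2** *Let $T$ be pseudomonotone with convex domain, and let $(x,x^*),(y,y^*)\in\operatorname{Gr}T$ form a null pair. There exist $\alpha,\beta\ge0$ with $\alpha+\beta=1$ such that for all $t\in(0,1)$ and $(u,u^*)\in\operatorname{Gr}T$,*
$$\langle z_t^*,u-z_t\rangle>0\ \Rightarrow\ \langle u^*,u-z_t\rangle>0. \tag{5}$$

*Proof* Let $V$ be the set of $(v,v^*)\in\operatorname{Gr}T$ with $a_1,a_2>0$, and $W$ the set of $(w,w^*)\in\operatorname{Gr}T$ with $a_3,a_4>0$. Let $c\in[0,+\infty]$ be the supremum of $a_1a_2/(b_1b_2)$ over $V$, with $c=0$ if $V$ is empty. By Lemma 2.1, $c\le b_3b_4/(a_3a_4)$ on $W$. Thus $\alpha=1/(1+c)$ and $\beta=1-\alpha$ satisfy
$$\alpha a_1a_2\le\beta b_1b_2\ \text{ on }V,\qquad \beta a_3a_4\le\alpha b_3b_4\ \text{ on }W. \tag{6}$$

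If (5) fails for some $t$ and $(u,u^*)$, then
$$(1-t)\alpha h_x(\bar u)+t\beta h_y(\bar u)>0,\qquad (1-t)h_u(\bar x)+t\,h_u(\bar y)\ge0. \tag{7}$$
One of $h_x(\bar u)$, $h_y(\bar u)$ is positive. Suppose that $h_x(\bar u)>0$. Then $h_u(\bar x)<0$, hence $h_u(\bar y)>0$, and $(u,u^*)\in V$. Now (7) reads
$$(1-t)\alpha a_1>t\beta b_2,\qquad ta_2\ge(1-t)b_1>0 .$$
Multiplying, we get $\alpha a_1a_2>\beta b_1b_2$, contrary to (6). If $h_y(\bar u)>0$, the same argument gives $(u,u^*)\in W$ and $\beta a_3a_4>\alpha b_3b_4$, again contrary to (6). □

For a pseudomonotone$_*$ map, (5) holds for *every* choice of weights, because $x^*$ and $y^*$ belong to $\widehat T(x)\cap\widehat T(y)$ and $\widehat T$ is pseudomonotone. The theorem says that for an arbitrary pseudomonotone map with convex domain, *one* choice always remains.

**Theorem 2.3** *Let $T$ be regular and pseudomonotone, and let $(x,x^*),(y,y^*)\in\operatorname{Gr}T$ form a null pair. There exist $\alpha,\beta\ge0$ with $\alpha+\beta=1$ such that*
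$$(1-t)\alpha x^*+t\beta y^*\in\widehat T\big((1-t)x+ty\big)\qquad\text{for all }t\in(0,1).$$
*If $x^*=0$ or $y^*=0$, one can take $\alpha=\beta=1/2$.*

*Proof* We first find weights for which (5) holds and, in addition, for $t\in(0,1)$,
$$z_t^*=0\ \Rightarrow\ \langle u^*,u-z_t\rangle\ge0\ \text{ for all }(u,u^*)\in\operatorname{Gr}T. \tag{8}$$

If $x^*=0$, take $\alpha=\beta=1/2$. Then $\langle u^*,u-x\rangle\ge0$ on the whole graph. The premise of (5) implies $\langle u^*,u-y\rangle>0$. The premise of (8) means that $y^*=0$, and so implies $\langle u^*,u-y\rangle\ge0$. Both (5) and (8) follow. The case $y^*=0$ is symmetric.

If $x^*,y^*\ne0$, take the weights of Theorem 2.2, and suppose that $z^*_\tau=0$ for some $\tau\in(0,1)$. Then $\alpha,\beta>0$, $x^*$ is a multiple of $y^*$, and $z_t^*=k(t-\tau)y^*$ with $k>0$. Let $(u,u^*)\in\operatorname{Gr}T$. If $\langle y^*,u-y\rangle\neq0$, then (5) applies for all $t$ on one side of $\tau$, and we let $t\to\tau$. If $\langle y^*,u-y\rangle=0$, then also $\langle x^*,u-x\rangle=0$, so $\langle u^*,u-x\rangle$ and $\langle u^*,u-y\rangle$ are nonnegative. Either way $\langle u^*,u-z_\tau\rangle\ge0$, which proves (8).

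Now fix $t\in(0,1)$ and write $z=z_t$, $z^*=z_t^*$. If $z\in Z_T$, then (5) gives $\langle z^*,u-z\rangle\le0$ for all $u\in L_{T,z}$. That is, $z^*\in\widehat T(z)$.

Let $z\notin Z_T$, and suppose that $z^*\notin\mathbb R_{++}T(z)$. Put $C=T(z)$ if $z^*=0$, and $C=\operatorname{co}(T(z)\cup\{-z^*\})$ otherwise. The set $C$ is convex and w$^*$-compact, and $0\notin C$. Hence there is $b\in X$ on which all elements of $C$ are negative. By regularity, for small $\varepsilon>0$ the point $u=z+\varepsilon b$ lies in $D(T)$, and $\langle u^*,u-z\rangle<0$ for all $u^*\in T(u)$. This contradicts (8) if $z^*=0$, and (5) otherwise. □

## 3 Single-valued pseudomonotone maps

Throughout this section, $U\subseteq X$ is open and convex, and $T:U\to X^*$ is hemicontinuous and pseudomonotone.

A convex set $N\subseteq U$ will be called *null* if $\langle T(x),y-x\rangle=0$ for all $x,y\in N$. If $(x,T(x))$ and $(y,T(y))$ form a null pair, then $[x,y]$ is null. Indeed, for $z\in(x,y)$ pseudomonotonicity gives both $\langle T(z),z-x\rangle\ge0$ and $\langle T(z),z-y\rangle\ge0$. A null set is *twisted* if the values of $T$ on it do not lie on one line through the origin.

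**Proposition 3.1** *A null segment $[x,y]$ is twisted if and only if $T(x)$ and $T(y)$ are linearly independent. In that case there exist $\alpha,\beta>0$ such that*
$$T(z_t)\in\mathbb R_{++}\big((1-t)\alpha T(x)+t\beta T(y)\big)\qquad\text{for all }t\in[0,1]. \tag{9}$$
*In particular, the values at any two distinct points of a twisted segment are linearly independent.*

*Proof* Take $\alpha,\beta$ from Theorem 2.3. The inclusion in (9) holds for each $t\in(0,1)$ with $T(z_t)\ne0$. So all values on the segment lie in the span of $T(x)$ and $T(y)$, which proves the first assertion.

Let $T(x),T(y)$ be independent, and suppose that $T(z)=0$ for some $z\in(x,y)$. By hemicontinuity, $T(z_t)\ne0$ for small $t>0$. Theorem 2.3, applied with equal weights to $(x,T(x))$ and $(z,0)$, gives $T(z_t)\in\mathbb R_{++}T(x)$ for such $t$. Hence $\beta=0$. In the same way $\alpha=0$, which is impossible.

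Thus the inclusion in (9) holds on all of $(0,1)$. If $\beta=0$, letting $t\to1$ gives $T(y)\in\mathbb RT(x)$, a contradiction. Likewise $\alpha>0$, and (9) follows. □

Although $T$ is only hemicontinuous, its component along a twisted segment has derivatives in every direction.

**Proposition 3.2** *Let $I$ be a twisted segment with direction $v\neq0$, and let $z\in I$ not be an endpoint. Using (9), choose $e^*\in X^*$ such that $T(z+sv)\in\mathbb R_{++}(T(z)+se^*)$ whenever $z+sv\in I$. Then for every $u\in X$,*
$$\lim_{\varepsilon\downarrow0}\frac{\langle T(z+\varepsilon u),v\rangle}{\varepsilon}=-\langle e^*,u\rangle .$$

*Proof* Put $n_s=T(z)+se^*$. Fix $0<s<t$ with $r:=z+tv\in I$, and let $\delta>0$. Since $n_0$ and $n_t$ are independent, there is $b\in X$ with
$$\langle n_t,b\rangle=0,\qquad\langle n_0,b\rangle=\langle n_s,u\rangle-\delta .$$
For small $\varepsilon>0$, the points $p=z+\varepsilon u$ and $q=z+sv+\varepsilon b$ lie in $U$. We have $\langle T(r),q-r\rangle=0$, hence $\langle T(q),q-r\rangle\ge0$. Also,
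$$p-q=\frac{s}{t-s}(q-r)+\varepsilon\Big(u-\frac{t}{t-s}\,b\Big).$$
Since $tn_s=(t-s)n_0+sn_t$, the value of $n_s$ at $u-\frac t{t-s}b$ is $\delta$. As $\varepsilon\downarrow0$, $T(q)$ tends in the w$^*$-topology to a positive multiple of $n_s$. Therefore $\langle T(q),p-q\rangle>0$ for small $\varepsilon$.

By pseudomonotonicity $\langle T(p),p-q\rangle>0$, that is, $s\langle T(p),v\rangle<\varepsilon\langle T(p),u-b\rangle$. It follows that
$$\limsup_{\varepsilon\downarrow0}\frac{\langle T(p),v\rangle}{\varepsilon}\le\frac{\langle n_0,u-b\rangle}{s}=-\langle e^*,u\rangle+\frac\delta s .$$
Let $\delta\downarrow0$. Replacing $(v,e^*)$ by $(-v,-e^*)$ gives the matching bound for the lower limit. □

The limit above is linear in $v$. This allows us to assemble the affine maps found on different segments into a single one.

**Theorem 3.3** *Let $N\subseteq U$ be a twisted null set. There exist an affine map $A:N\to X^*$ and a function $g:N\to\mathbb R_{++}$ such that $T=gA$ on $N$. The map $A$ is unique up to a positive constant factor.*

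*Proof* *Uniqueness.* Let $A$ and $B$ both have the stated property. Let $A(x),A(y)$ be independent, with $B(x)=cA(x)$ and $B(y)=c'A(y)$. Evaluation at $(x+y)/2$ gives $c=c'$. Every nonzero value of $A$ is independent of $A(x)$ or of $A(y)$, and $A$, $B$ have the same zeros. Hence $B=cA$.

*Existence.* Fix $x_0,y_0\in N$ with independent values. It suffices to construct $A$ on each polytope $P\subseteq N$ containing $x_0$ and $y_0$. Indeed, after the normalization $A(x_0)=T(x_0)$, uniqueness makes these maps compatible.

By hemicontinuity there is a point $z$ in the relative interior of $P$ with $T(z)\neq0$. The set
$$G=\{y\in P:T(y)\notin\mathbb RT(z)\}$$
contains $x_0$ or $y_0$. If $y\in G$ and $p\in P$, then all points of $[y,p]$ close to $y$ belong to $G$. In particular, $G$ and $P$ have the same affine hull.

Consider the vectors $v\in X$ for which
$$\langle\Lambda v,u\rangle=-\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\langle T(z+\varepsilon u),v\rangle,\qquad u\in X,$$
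defines an element $\Lambda v\in X^*$. They form a subspace, on which $\Lambda$ is linear. For $y\in G$, the segment $[z,y]$ can be prolonged beyond $z$ inside $P$, and the longer segment is twisted. By Proposition 3.2, $\Lambda(y-z)$ is defined and $T(y)\in\mathbb R_{++}(T(z)+\Lambda(y-z))$. Consequently
$$A(p)=T(z)+\Lambda(p-z)$$
is defined and affine on $P$, and $T(y)\in\mathbb R_{++}A(y)$ for all $y\in G$.

It remains to consider $p\in P\setminus G$. Fix $y\in G$.

(a) If $T(p)\ne0$, then $[y,p]$ is twisted. By Proposition 3.1, $T$ is a positive multiple of an affine map $B$ on $[y,p]$. By uniqueness, $B=cA$ with $c>0$ on a subsegment near $y$, hence on all of $[y,p]$. So $T(p)\in\mathbb R_{++}A(p)$.

(b) If $T(p)=0$, then $[y,p]$ is not twisted, and the values of $T$ on it lie in $\mathbb RT(y)$. The same is true of $A$ on a subsegment near $y$, hence $A(p)\in\mathbb RT(y)$. The argument also applies to $y'=(y+z)/2\in G$. Since $T(y)$ and $T(y')$ are independent, $A(p)=0$, and we may set $g(p)=1$. □

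If $T$ is differentiable at $z$, the formula becomes $A(y)=T(z)-T'(z)^*(y-z)$. In that case it is also suggested by the multiplier rule, since $z$ minimizes $w\mapsto\langle T(w),w-y\rangle$ subject to $\langle T(y),w-y\rangle\ge0$.

## 4 Solution sets of variational inequalities

Let $T$ be pseudomonotone and let $(x,x^*),(y,y^*)$ be solution pairs on $K$. Then $\langle x^*,y-x\rangle\ge0$ and $\langle y^*,x-y\rangle\ge0$, and pseudomonotonicity gives the two opposite inequalities. So solution pairs form null pairs.

**Theorem 4.1** *Let $T$ be regular and pseudomonotone, and let $K\subseteq D(T)$ be convex.*

*(i) For any two solution pairs there exist $\alpha,\beta\ge0$ with $\alpha+\beta=1$ such that $(z_t,z_t^*)$ is a solution pair for $\widehat T$ on $K$, for all $t\in(0,1)$.*

*(ii) Let $T$ be single-valued and $S=S(T,K)$. Assume that $T$ has no zeros in $S$, or that its values on $S$ do not lie on one line through the origin. Then $T=gA$ on $S$, where $A$ is affine and $g>0$.*

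*Proof* (i) Apply Theorem 2.3 and note that, for $k\in K$,
$$\langle z_t^*,k-z_t\rangle=(1-t)\alpha\langle x^*,k-x\rangle+t\beta\langle y^*,k-y\rangle\ge0 .$$

(ii) By Minty's lemma, $S=\{x\in K:\langle T(k),k-x\rangle\ge0\text{ for all }k\in K\}$. So $S$ is convex, and it is null. If it is twisted, Theorem 3.3 applies. Otherwise the values of $T$ on $S$ are nonzero and lie on a line. By hemicontinuity they lie on one ray, and $A$ can be taken constant. □

For $x\in S$, let $F(x)=\{k\in K:\langle T(x),k-x\rangle=0\}$ be the face of $K$ exposed by $T(x)$.

**Corollary 4.2** *In the situation of Theorem 4.1(ii), let $X=\mathbb R^n$. Then $F(x)\subseteq F(y)$ for all $x\in\operatorname{ri}S$ and $y\in S$. In particular, $F$ is constant on $\operatorname{ri}S$. If $K=\mathbb R^n_+$ and one solution is strictly complementary, then so is every point of $\operatorname{ri}S$.*

*Proof* Write $x=(1-t)y+ty'$ with $y'\in S$ and $t\in(0,1)$. For $k\in K$,
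$$\langle A(x),k-x\rangle=(1-t)\langle A(y),k-y\rangle+t\langle A(y'),k-y'\rangle ,$$
and both terms on the right are nonnegative. This gives the inclusion. If $K=\mathbb R^n_+$, then $x\ge(1-t)y$ and $A(x)\ge(1-t)A(y)$ componentwise. Hence $y+T(y)>0$ implies $x+T(x)>0$. □

This carries over to pseudomonotone maps a property of maximally complementary solutions that is familiar in the monotone case; compare [12].

The affine map in Theorem 4.1(ii) is subject to no further restriction. Let $N\subseteq\mathbb R^n$ be convex with $0\in N$, and let $A$ be affine with $\langle A(x),y-x\rangle=0$ for $x,y\in N$. Put $E=\operatorname{span}N$. We can write $A(x)=b+Mx$, where $b$ and the range of $M$ lie in $E^\perp$. Then $T(x)=b+(M-M^{\mathsf T})x$ is monotone on $\mathbb R^n$, agrees with $A$ on $N$, and satisfies $S(T,N)=N$.

The next two examples concern the hypotheses.

*Example 4.3* Openness of the domain cannot be omitted. The map $T(s,0,0)=(0,s^2,1-s)$ is pseudomonotone on $K=[0,1]\times\{0\}\times\{0\}$, and $S(T,K)=K$. It violates (9). Hence it has no hemicontinuous pseudomonotone extension to any open convex set containing $K$.

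*Example 4.4* The assumption in Theorem 4.1(ii) cannot be omitted either. With $s_+=\max\{s,0\}$, define a continuous map on $\mathbb R^2$ by
$$T(s,a)=\begin{cases}(0,\ a+s_+),&a\ge0,\\[2pt] \dfrac{|a|+s_+}{\sqrt{s^2+a^2}}\,(-a,\ s),&a<0.\end{cases}$$
Its set of zeros is $Z=\{(\sigma,0):\sigma\le0\}$. On each of $H_+=\{a\ge0\}\setminus Z$ and $H_-=\{a<0\}$, it is a positive multiple of a monotone map. For $p\in H_+$ and $q\in H_-$ we have $\langle T(p),q-p\rangle<0$. Finally, $\langle T(q),q-p\rangle\ge0$ for all $p=(\sigma,0)\in Z$ and all $q=(s,a)$; for $a<0$ this number is a positive multiple of $a\sigma$. Hence $T$ is pseudomonotone.

For $K=\{a\ge0\}$, the solution set is the horizontal axis. There $T(s,0)=(0,s_+)$, which is not a positive multiple of an affine map.

For multivalued maps we have proved only the two-point statement (i), in which one weight is allowed to vanish. We do not know whether weights can be chosen simultaneously for three or more solution pairs.

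## 5 Application to the centre of gravity method

We first show that, in the absence of zeros, every failure of pseudomonotonicity$_*$ contains the rotation $(s,a)\mapsto(-a,s)$ to first order.

**Proposition 5.1** *Let $T$ be single-valued, hemicontinuous, pseudomonotone and without zeros on an open convex set $U$. If $T$ is not pseudomonotone$_*$, there exist $z\in U$, linearly independent $v,u\in X$ and a positive function $g$ with the following property. The map*
$$R(s,a)=\big(\langle T(z+sv+au),v\rangle,\ \langle T(z+sv+au),u\rangle\big)$$
*satisfies, for all $s$ near $0$ and all $a\in\mathbb R$,*
$$R(s,0)=g(s)(0,s),\qquad \lim_{\varepsilon\downarrow0}\Big(\frac{R_1(s,\varepsilon a)}{\varepsilon},\ R_2(s,\varepsilon a)\Big)=g(s)(-a,s). \tag{10}$$

*Proof* On a null segment that is not twisted, the values of $T$ lie on one ray, since $T$ has no zeros. So there is a twisted segment. Take $z,v,e^*$ as in Proposition 3.2 and write $T(z+sv)=g(s)(T(z)+se^*)$. Choose $u$ with $\langle T(z),u\rangle=0$ and $\langle e^*,u\rangle=1$. It is independent of $v$, because $\langle e^*,v\rangle=0$.

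The first formula in (10) is now clear, and the limit of $R_2$ follows from hemicontinuity. For $R_1$, apply Proposition 3.2 in the direction $au$ at the point $z+sv$, where the role of $e^*$ is played by $g(s)e^*$. □

Let now $X=\mathbb R^n$, and let $K\subseteq U$ be compact and convex, of dimension $d\ge1$. Centroids are taken with respect to Lebesgue measure on the affine hull of $K$.

**Algorithm 1** (i) Put $K_0=K$.

(ii) Let $y_k$ be the centroid of $K_k$, and put $K_{k+1}=\{x\in K_k:\langle T(y_k),x-y_k\rangle\le0\}$.

All the sets $K_k$ have dimension $d$. We use two classical facts. If $y$ is the centroid of a $d$-dimensional compact convex set $C$, then $y+(y-x)/d\in C$ for all $x\in C$ [13]. If $d=2$, each side of a line through $y$ contains at most $5/9$ of the area of $C$ [14].

Put $K_\infty=\bigcap_kK_k$. Every cluster point $y$ of $(y_k)$ lies in $K_\infty$, and by the first fact,
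$$y+\frac{y-x}{d}\in K_\infty\qquad\text{for all }x\in K_\infty. \tag{11}$$

**Theorem 5.2** *Let $U\subseteq\mathbb R^n$ be open and convex, and let $T:U\to\mathbb R^n$ be continuous, pseudomonotone and without zeros. The following are equivalent:*

*(i) $T$ is pseudomonotone$_*$.*

*(ii) For every compact convex $K\subseteq U$ of positive dimension, every cluster point of $(y_k)$ lies in $S(T,K)$.*

*(iii) For every parallelogram $K\subseteq U$, some cluster point of $(y_k)$ lies in $S(T,K)$.*

*Proof* (i)⇒(ii). This is the usual use of the cutting plane property; compare [1]. Since $T$ is continuous and $K$ is compact and convex, there is $x\in S(T,K)$. By pseudomonotonicity, $x\in K_\infty$. Let $y$ be a cluster point. By continuity, $\langle T(y),q-y\rangle\le0$ for all $q\in K_\infty$. With (11) this gives $\langle T(y),x-y\rangle\ge0$. For a pseudomonotone$_*$ map, this inequality and $x\in S(T,K)$ imply $y\in S(T,K)$ [2, Theorem 4.1(i)].

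(ii)⇒(iii) is clear.

(iii)⇒(i). Suppose that $T$ is not pseudomonotone$_*$. We work with the coordinates $(s,a)$ and the pseudomonotone map $R$ of Proposition 5.1. This is legitimate because the algorithm and the solution set are affinely invariant. Fix $\ell>0$ such that (10) holds for $s\in[-\ell,3\ell]$, and let
$$K=[-\ell,3\ell]\times[-2\varepsilon,2\varepsilon].$$
For small $\varepsilon>0$ this is a parallelogram in $U$. We have $y_0=(\ell,0)$, so $K_1=[-\ell,3\ell]\times[-2\varepsilon,0]$ and $y_1=(\ell,-\varepsilon)$. By (10),
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\langle R(y_1),(s,0)-y_1\rangle=g(\ell)(s-\ell)+g(\ell)\ell=g(\ell)s .$$
We can therefore fix $\varepsilon$ so small that $(\ell/4,0)\notin K_2$.

For $k\ge1$, the second coordinate of $y_k$ is negative. So for $s\in[-\ell,0)$ we have $\langle R(s,0),y_k-(s,0)\rangle>0$, and hence $\langle R(y_k),y_k-(s,0)\rangle>0$. This shows that $R(y_k)\ne0$ and that $[-\ell,0]\times\{0\}\subseteq K_\infty$.

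Since $R(y_k)\neq0$, the areas of the sets $K_k$ tend to $0$. Thus $K_\infty=[-\ell,m]\times\{0\}$ with $0\le m<\ell/4$. Let $y=(s,0)$ be any cluster point. Taking $x=(-\ell,0)$ in (11), we obtain $(3s+\ell)/2<\ell/4$, so $s<0$. But then $q=(s,2\varepsilon)\in K$ satisfies
$$\langle R(y),q-y\rangle=2\varepsilon g(s)s<0 .$$
Hence no cluster point is a solution, and (iii) fails. □

## References

[1] Crouzeix J.-P., Marcotte P. and Zhu D., 2000, Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities, *Mathematical Programming*, **88**, 521–539.

[2] Hadjisavvas N. and Schaible S., 2006, On a generalization of paramonotone maps and its application to solving the Stampacchia variational inequality, *Optimization*, **55**, 593–604.

[3] Mangasarian O.L., 1988, A simple characterization of solution sets of convex programs, *Operations Research Letters*, **7**, 21–26.

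[4] Castellani M. and Giuli M., 2012, A characterization of the solution set of pseudoconvex extremum problems, *Journal of Convex Analysis*, **19**, 113–123.

[5] Ivanov V.I., 2018, Characterizations of solution sets of Fréchet differentiable problems with quasiconvex objective function, arXiv:1805.03847.

[6] Passty G.B., 1986, The parallel sum of nonlinear monotone operators, *Nonlinear Analysis*, **10**, 215–227.

[7] Eckstein J. and Svaiter B.F., 2008, A family of projective splitting methods for the sum of two maximal monotone operators, *Mathematical Programming*, **111**, 173–199.

[8] Bauschke H.H., Boţ R.I., Hare W.L. and Moursi W.M., 2012, Attouch–Théra duality revisited: paramonotonicity and operator splitting, *Journal of Approximation Theory*, **164**, 1065–1084.

[9] Bianchi M., Hadjisavvas N. and Schaible S., 2003, On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone, *Journal of Convex Analysis*, **10**, 149–168.

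[10] Hadjisavvas N., 2003, Continuity and maximality properties of pseudomonotone operators, *Journal of Convex Analysis*, **10**, 465–475.

[11] John R., 2001, The concave nontransitive consumer, *Journal of Global Optimization*, **20**, 297–308.

[12] Güler O. and Ye Y., 1993, Convergence behavior of interior-point algorithms, *Mathematical Programming*, **60**, 215–228.

[13] Bonnesen T. and Fenchel W., 1934, *Theorie der konvexen Körper* (Berlin: Springer).

[14] Grünbaum B., 1960, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific Journal of Mathematics*, **10**, 1257–1261.
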